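# Near-equivalence of the conjugate and tangent kernels for deep Tanh networks at Langevin equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Retraining the last layer of a trained network is often about as effective as refitting its full linearization. In kernel terms, the Conjugate Kernel (CK) appears to retain most of the information in the Neural Tangent Kernel (NTK). We prove a quantitative form of this observation for finite networks that have learned their features. Consider a fully connected Tanh network of fixed depth and hidden width $m$, with inputs in the unit ball. Let its weights follow the equilibrium law of noisy gradient descent with weight decay, in the mean-field scaling, at inverse temperature $\beta$ per neuron. The squared and logistic losses are both allowed. On any $n$ prescribed inputs, with high probability, the kernel matrices satisfy
$$H_{\rm CK}\preceq H_{\rm NTK}\preceq \Lambda\left(H_{\rm CK}+\tfrac nm I\right),$$
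where $\Lambda$ is polynomial in $\beta$ and $\log(mn)$. This factor does not depend on the input dimension or on the training set. We deduce comparisons of test losses for regularized function regression and logistic regression. Examples show that the order $n/m$ cannot be improved by a power of $m$, and that the bound fails for ReLU. They also show that $\Lambda$ can be polylogarithmic while training enlarges both kernels by a factor nearly linear in $m$.

**Keywords:** Finite-width neural networks, Conjugate Kernel, Neural Tangent Kernel, Feature learning, Langevin dynamics, Generalization errors

## 1 Introduction

A trained neural network supplies two natural kernel machines. The Neural Tangent Kernel (NTK) [1] uses the derivatives of the output with respect to every parameter. The Conjugate Kernel (CK) uses only the values of the last hidden layer, and therefore costs no more than a forward pass. Linear probing and last-layer Bayesian approximations both rely on the hope that little is lost by choosing the cheaper kernel.

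Qadeer et al. [2] studied this question for kernels extracted from trained networks of finite width. They found that the two machines perform very similarly with the Tanh activation, but not with ReLU. They proposed that the last hidden layer distills the information held in the full Jacobian. Their bounds concern regular grids in one and two dimensions, and the constants depend on the fitted functions. For function regression, the constant diverges as the NTK fit becomes exact. For classification, it involves the difference between the two predictors. These bounds thus leave open why the last layer should contain the features of the earlier ones.

Other theoretical comparisons mostly treat untrained networks. At infinite width on the sphere, the function spaces of both kernels are known for many non-smooth activations [3, 4]. At finite width with random weights, there are descriptions of their spectra [5] and, for one hidden layer, of their approximation errors [6]. Wilson et al. [7] compare their Bayes free energies at initialization and examine trained networks experimentally. Calvo-Ordoñez et al. [8] represent the tangent features by last-layer features, exactly so under rank hypotheses on the two feature maps. Separately, the kernels learned by noisy gradient descent in deep networks have been described in the limit of infinite width at a fixed sample size [9, 10]. We are not aware of an earlier bound on the learned NTK of a deep nonlinear network in terms of its learned CK.

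In this article, we prove such a bound for fully connected Tanh networks at the equilibrium of noisy gradient descent with weight decay (Theorem 4.1). It holds at every width and every fixed depth, for arbitrary training inputs in the unit ball. Its factor is polynomial in the inverse temperature, and polylogarithmic in the width and the number of evaluation points. The proof compares the two learned kernels directly. This matters because both can be very far from the untrained kernels (Proposition 6.1). Section 5 draws the consequences for regularized regression and classification, with factors that do not depend on the target. Our results concern the equilibrium law, and we do not bound the time needed to reach it.

## 2 Preliminaries

Let $Z$ be the closed unit ball of $\mathbb R^d$ and let $\sigma=\tanh$. We consider networks with $L$ hidden layers of width $m$. For $x\in Z$, set $z^{(0)}(x)=(x,1)$ and
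$$h^{(l)}(x)=W^{(l)}z^{(l-1)}(x),\qquad z^{(l)}(x)=\left(m^{-1/2}\sigma\big(h^{(l)}(x)\big),\,1\right),\qquad 1\le l\le L. \tag{1}$$
The last coordinate accounts for the biases, and $|z^{(l)}(x)|^2\le2$. The output is
$$f_{\rm NN}(x)=m^{-1/2}\,a\cdot z^{(L)}(x),\qquad a\in\mathbb R^{m+1}.$$
This is the mean-field scaling, in which features can move by order one at any width [9, 11]. We write $\theta=(W^{(1)},\dots,W^{(L)},a)$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector or tensor, $\|\cdot\|$ the operator norm, and $\|\cdot\|_q$ the $L^q$ norm of a random variable.

Fix training inputs $\xi_1,\dots,\xi_N\in Z$ and non-negative weights $\pi_t$ summing to one. To each $\xi_t$ we attach a smooth loss $\ell_t:\mathbb R\to[0,\infty)$ with
$$\ell_t(0)\le1,\qquad |\ell_t'(u)|\le1+|u|. \tag{2}$$
The logistic loss satisfies (2), as does $\frac12(u-y_t)^2$ when $|y_t|\le1$. For $\beta\ge0$, define
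$$U(\theta)=\beta m\sum_{t}\pi_t\,\ell_t\big(f_{\rm NN}(\xi_t)\big),\qquad \mu_\beta(d\theta)\propto e^{-|\theta|^2/2-U(\theta)}\,d\theta. \tag{3}$$
The measure $\mu_\beta$ is the equilibrium law of the Langevin dynamics $d\theta=-(\nabla U+\theta)\,dt+\sqrt2\,dB$, which trains all the layers. It is also a Bayesian posterior for the Gaussian prior $\mu_0$. Unless stated otherwise, $\theta\sim\mu_\beta$.

The two kernels are induced by the feature maps
$$\Phi_{\rm CK}(x)=z^{(L)}(x),\qquad \Phi_{\rm NTK}(x)=\nabla_\theta\big(a\cdot z^{(L)}(x)\big).$$
Under $\mu_0$, every layer contributes a term of order one to the NTK, so this normalization does not favour the last layer.

Finally, fix evaluation points $x_1,\dots,x_n\in Z$. They may include training and test inputs, but they may not depend on the draw of $\theta$. For a scalar- or vector-valued function $V$ on $Z$, let
$$\mathcal G(V)=\big(V(x_i)\cdot V(x_{i'})\big)_{1\le i,i'\le n}.$$
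The kernel matrices are $H_{\rm ker}=\mathcal G(\Phi_{\rm ker})$.

## 3 Problem formulation

Since $\Phi_{\rm CK}$ is a block of $\Phi_{\rm NTK}$, we always have $H_{\rm CK}\preceq H_{\rm NTK}$. A converse must allow an additive term, because $H_{\rm CK}$ has rank at most $m+1$. We therefore seek a small $\Lambda$ such that
$$H_{\rm NTK}\preceq\Lambda\,(H_{\rm CK}+\varepsilon I),\qquad \varepsilon:=n/m. \tag{4}$$

**Remark 3.1.** Bounds on the size of the weights do not suffice. Take $L=d=1$, $W^{(1)}=0$ and $a_j=1$. The CK is then the constant $1$, while the NTK is $2+xx'$. On the points $\pm1$, inequality (4) forces $\Lambda\ge m$.

We shall instead use integration by parts under $\mu_\beta$ to carry out two tasks:

- (a) show that the derivatives of the neurons in a layer, with respect to their own weights, are controlled by the values of those neurons;
- (b) show that the derivatives with respect to earlier weights reduce to (a), one layer at a time.

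Training makes all the neurons dependent. We handle this by revealing them in order and using matrix martingales.

## 4 Comparison of the kernels

### 4.1 Preliminaries

Throughout, $C$ denotes a constant that depends only on $L$ and may change between occurrences. Set $q_0=\log(8mn)$. We call a random variable $X$ *tame* if
$$\|X\|_q\le\big((1+\beta)q\big)^C\quad\text{for all }q\ge q_0.$$
Up to a change of $C$, this is equivalent to
$$\mathbb P\Big(|X|>\big((1+\beta)q\big)^C\Big)\le e^{-q}\quad\text{for all }q\ge q_0. \tag{5}$$
Tameness is preserved by sums and products of $C$ terms, by conditional expectations, and by deterministic convex combinations. It is also preserved by maxima of at most $mn$ terms, since $(mn)^{1/q}\le e$.

For random positive semidefinite $n\times n$ matrices, we write
$$A\lesssim B\quad\text{if}\quad A\preceq X(B+\varepsilon I)\ \text{ for some tame }X\ge0.$$
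This relation is transitive. Let $\odot$ denote the entrywise product. If $S\succeq0$ has diagonal entries at most $C$, the Schur product theorem gives
$$A\lesssim B\ \Longrightarrow\ A\odot S\lesssim B\odot S. \tag{6}$$

Define
$$Q=1+m^{-1/2}\Big(|a|+\sum_{l=2}^L\|W^{(l)}\|\Big).$$
Let $J^{(l)}(x)$ be the Jacobian of $z^{(l)}(x)$ with respect to $\theta$, so that $J^{(0)}=0$. The chain rule yields $\sqrt m\,\|J^{(l)}\|\le Q\sqrt m\,\|J^{(l-1)}\|+\sqrt2$, and hence
$$\sup_{x\in Z}\|J^{(l)}(x)\|\le 2LQ^L/\sqrt m. \tag{7}$$
For $1\le j\le m$, the backpropagated signals are
$$\zeta^{(L)}_j=a_j,\qquad g_j^{(l)}=\sigma'(h_j^{(l)})\,\zeta_j^{(l)},\qquad \zeta_j^{(l-1)}=m^{-1/2}\sum_{i}W^{(l)}_{ij}g^{(l)}_i.$$
The following estimate is proved in Appendix A.

**Lemma 4.1.** *The variables $Q$ and $\zeta_j^{(l)}(x)$ are tame, uniformly in $j$, $l$ and $x\in Z$.*

We reveal $a$ first, then the rows of $W^{(1)}$ in order, then those of $W^{(2)}$, and so on. When the layer $l$ is fixed, we abbreviate
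$$h_j=h_j^{(l)},\qquad z=z^{(l-1)},\qquad J=J^{(l-1)}.$$
Let $w_j$ be the $j$th row of $W^{(l)}$, and let $\mathbb E_j$ be the expectation given everything revealed before $w_j$. The gradient $s_j=\nabla_{w_j}U$ equals
$$s_j=\sum_t\pi_t\,\gamma_{jt}\,z(\xi_t),\qquad \gamma_{jt}=\beta\,\ell_t'\big(f_{\rm NN}(\xi_t)\big)\,g^{(l)}_j(\xi_t). \tag{8}$$
By (2), $|\ell_t'(f_{\rm NN}(\xi_t))|\le2Q$. Lemma 4.1 thus shows that $\gamma_{jt}$ and $|s_j|$ are tame.

Integrating by parts against the conditional density obtained from (3) gives
$$\mathbb E_j[\varphi(w_j)\,w_j]=\mathbb E_j[\nabla\varphi(w_j)]-\mathbb E_j[\varphi(w_j)\,s_j] \tag{9}$$
for every smooth $\varphi$ such that $\varphi$ and $\nabla\varphi$ grow polynomially. This holds for all values of the conditioning variables, so $\varphi$ may depend on them.

### 4.2 Two lemmas

The first lemma is a reverse Poincaré inequality for a single neuron. Its proof adapts the classical Landau–Kolmogorov method of interpolating between derivatives. It needs only moments of $s_j$, and no derivatives of it.

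**Lemma 4.2.** *Let $w,s$ be random vectors with finite moments that satisfy (9), with $\mathbb E$ in place of $\mathbb E_j$. Let $G(w)=\sum_ic_i\sigma(w\cdot z_i)$, where $\sum_i|c_i|\le1$ and $|z_i|^2\le2$, and set $D_k=(\mathbb E|\nabla^kG(w)|^2)^{1/2}$. For an integer $r\ge4$, put $B=1+e\,\||s|\|_{6r^2}$. Then*
$$D_k\le100\,rB\,\big(D_{k-1}+e^{-r}\big),\qquad k=1,2,3.$$

**Proof:** We have $|\tanh|\le1$ on the strip $|\operatorname{Im}|\le\pi/4$. Cauchy's estimate therefore gives
$$\sup|\nabla^iG|\le i!\,(4\sqrt2/\pi)^i\le(2i)^i. \tag{10}$$

Suppose that $1\le i\le2r$ and $D_i\ge e^{-r}$. With $p=3r^2$, we have $(2i)^i/D_i\le(4r)^{2r}e^r\le e^p$. By Hölder's inequality,
$$\big\||s|\,|\nabla^iG|\big\|_2\le\||s|\|_{2p}\,D_i\,\big((2i)^i/D_i\big)^{1/p}\le BD_i. \tag{11}$$

For a vector field $u$, write $d^*u=w\cdot u-\operatorname{div}u$. Identity (9) implies
$$\mathbb E[\varphi\,d^*u]=\mathbb E[u\cdot\nabla\varphi]-\mathbb E[\varphi\,u\cdot s].$$
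Let $T$ be an entry of $\nabla^{i-1}G$, and let $u=\nabla T$. Taking $\varphi=T$ gives
$$\mathbb E|u|^2=\mathbb E[T\,d^*u]+\mathbb E[T\,u\cdot s].$$
Next take $\varphi=d^*u$, use $\partial_kd^*u=u_k+d^*(\partial_ku)$, and apply the same identity to $\mathbb E[u_k\,d^*(\partial_ku)]$. This gives
$$\mathbb E(d^*u)^2=\mathbb E|u|^2+\mathbb E|\nabla^2T|^2-\mathbb E[u\cdot(\nabla^2T)s]-\mathbb E[(d^*u)\,u\cdot s].$$

Sum both formulas over $T$ and set $\Delta^2=\sum_T\mathbb E(d^*\nabla T)^2$. By (11) and the Cauchy–Schwarz inequality,
$$D_i^2\le D_{i-1}(\Delta+BD_i),\qquad \Delta^2\le(D_{i+1}+BD_i)^2+BD_i\Delta.$$
The second inequality yields $\Delta\le D_{i+1}+2BD_i$, so
$$D_i^2\le D_{i-1}\,(D_{i+1}+3BD_i). \tag{12}$$

Suppose now that the conclusion fails for some $k\le3$. Then $D_k\ge e^{-r}$ and $D_k\ge100rB\,D_{k-1}$. By (12), the bound $D_i\ge\rho D_{i-1}$ implies $D_{i+1}\ge(\rho-3B)D_i$. We apply this for $i=k,\dots,k+r-1$. Every ratio stays above $97r$, so the condition $D_i\ge e^{-r}$ persists, and
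$$D_{k+r}\ge(97r/e)^r>(32r)^r.$$
However, (10) gives $D_{k+r}\le(4r)^{r+3}\le(32r)^r$, because $(4r)^3\le8^r$ for $r\ge4$. This is a contradiction. ∎

The second lemma collects the concentration estimates that we need. They follow from Tropp's method [12], in a self-normalized form related to [13, 14]. We call a sequence *adapted* if its $j$th term is known once $w_j$ has been revealed.

**Lemma 4.3.** *Fix a layer, and let all sums run over $1\le j\le m$.*

*(i) Let $Y_j\succeq0$ be adapted $n\times n$ matrices with $\|Y_j\|/n$ tame. Then $m^{-1}\sum Y_j\lesssim m^{-1}\sum\mathbb E_jY_j$. If $\|Y_j\|\le n$, the reverse relation also holds.*

*(ii) Let $M_j$ be adapted, square integrable matrices with $n$ columns, all lying in a fixed subspace of dimension at most $(8mn)^C$. Set*
$$\widetilde M=\sum(M_j-\mathbb E_jM_j),$$
$$S=\sum\big(M_j^\top M_j+\mathbb E_jM_j^\top M_j\big),\qquad S'=\sum\big(M_jM_j^\top+\mathbb E_jM_jM_j^\top\big).$$
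*If $\|S'\|/\varepsilon$ is tame, then $\widetilde M^\top\widetilde M\lesssim S$.*

**Proof:** For symmetric matrices with $A$ fixed, Lieb's theorem implies [12, Corollary 3.3]
$$\mathbb E\operatorname{tr}e^{A+X}\le\operatorname{tr}\exp\big(A+\log\mathbb Ee^X\big).$$
Let $X_j$ be adapted symmetric matrices of size $D$. The inequalities $e^{x-x^2}\le1+x+x^2$ and $\log x\le x-1$ give
$$\log\mathbb E_je^{X_j-X_j^2}\preceq\mathbb E_jX_j+\mathbb E_jX_j^2.$$
Conditioning successively, we obtain $\mathbb E\operatorname{tr}\exp\sum(X_j-\mathbb E_jX_j-X_j^2-\mathbb E_jX_j^2)\le D$. Hence there is a random $\tau\ge0$ with
$$\sum(X_j-\mathbb E_jX_j)\preceq\sum(X_j^2+\mathbb E_jX_j^2)+\tau I,\qquad \mathbb P(\tau>t)\le De^{-t}. \tag{13}$$

For (i), suppose first that $\|Y_j\|\le Bn$ with $B$ deterministic. Take $X_j=\pm Y_j/(3Bn)$, so that $X_j^2\preceq Y_j/(9Bn)$. The two signs in (13) yield
$$\sum Y_j\preceq2\sum\mathbb E_jY_j+5Bn\tau_+I,\qquad \sum\mathbb E_jY_j\preceq2\sum Y_j+5Bn\tau_-I.$$
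This settles the bounded case. In general, fix $q\ge q_0$ and choose $B=((1+\beta)q)^C$ so that $\max_j\|Y_j\|\le Bn$ with probability at least $1-e^{-2q}$. Apply the first inequality to $Y_j\mathbf 1\{\|Y_j\|\le Bn\}$, whose conditional mean is at most $\mathbb E_jY_j$. With probability at least $1-e^{-q}$, the claimed comparison then holds with factor $2+10Bq$. By (5), the smallest admissible factor is tame.

For (ii), restrict to the given subspace and apply (13) to
$$X_j=\varepsilon^{-1/2}\begin{pmatrix}0&M_j\\M_j^\top&0\end{pmatrix}.$$
Here $\tau$ is tame. Given $c\ne0$, put $b^2=c^\top(S+\varepsilon I)c$. For a unit vector $v$, evaluate (13) on $(v,\sqrt\varepsilon\,c/b)$ to get
$$2\,v^\top\widetilde Mc/b\le\|S'\|/\varepsilon+1+2\tau.$$
The right side is tame and does not depend on $v$ or $c$, which proves the claim. ∎

### 4.3 Passing through a layer

Let $K^{(l)}=\mathcal G(z^{(l)})$, so that $K^{(L)}=H_{\rm CK}$. For a fixed layer $l$, define
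$$\Sigma_k=\frac1m\sum_j\mathcal G\big(\sigma^{(k)}(h_j)\big),\qquad \overline\Sigma_k=\frac1m\sum_j\mathbb E_j\,\mathcal G\big(\sigma^{(k)}(h_j)\big).$$
Note that $K^{(l)}=\mathbf 1\mathbf 1^\top+\Sigma_0$. The next result completes task (a).

**Lemma 4.4.** *For $k=1,2,3$, we have $\overline\Sigma_k\odot K^{(l-1)}\lesssim K^{(l)}$ and $\Sigma_k\odot K^{(l-1)}\lesssim K^{(l)}$.*

**Proof:** Let $\sum_i|c_i|=1$, so that $1/m\le\varepsilon|c|^2$. Apply Lemma 4.2 under $\mathbb E_j$, with $z_i=z(x_i)$ and $r=\lceil\log m\rceil+4$. The resulting variable $B$ is tame, because $6r^2\le Cq_0^2$ and
$$\big\|(\mathbb E_j|s_j|^p)^{1/p}\big\|_q\le\||s_j|\|_{\max(p,q)}.$$
Thus $D_k^2\le X(D_0^2+\varepsilon|c|^2)$, where the tame variable $X$ can be chosen to serve all $j$ and $c$. Moreover,
$$D_k^2=c^\top\Big(\mathbb E_j\mathcal G\big(\sigma^{(k)}(h_j)\big)\odot\big(K^{(l-1)}\big)^{\odot k}\Big)c.$$
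Since $K^{(l-1)}\succeq\mathbf 1\mathbf 1^\top$, we have $(K^{(l-1)})^{\odot k}\succeq K^{(l-1)}$ for $k\ge1$. Averaging over $j$ gives
$$\overline\Sigma_k\odot K^{(l-1)}\lesssim\overline\Sigma_0\lesssim\Sigma_0\preceq K^{(l)}\qquad(\because\text{Lemma 4.3(i)}).$$
The second assertion follows from $\Sigma_k\lesssim\overline\Sigma_k$ and (6). ∎

We turn to task (b). The gradient of a pre-activation has two orthogonal parts,
$$\nabla_\theta h_j(x)=J(x)^\top w_j+[z(x)]_j, \tag{14}$$
where $[\cdot]_j$ places a vector in the coordinates belonging to $w_j$. We first sum the squared contributions of the individual neurons. Define
$$\Theta^{(l)}=\Big(\operatorname{tr}J^{(l)}(x_i)J^{(l)}(x_{i'})^\top\Big)_{i,i'},\qquad T_k=\frac1m\sum_j\mathcal G\big(\sigma^{(k)}(h_j)\,J^\top w_j\big).$$
Let $\overline T_k$ be the same sum with $\mathbb E_j$ applied to its $j$th term.

**Lemma 4.5.** *In every layer, $\Theta^{(l)}\lesssim K^{(l)}$. Furthermore, $T_k\lesssim K^{(l)}$ and $\overline T_k\lesssim K^{(l)}$ for $k=1,2$.*

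**Proof:** We use induction on $l$, starting from $\Theta^{(0)}=0$. Let $\sum_i|c_i|=1$. Write $J_i=J(x_i)$ and $\kappa=\max_i\|J_i\|$; by (7), $m\kappa^2$ is tame. Set
$$\psi_i(w)=\sigma^{(k)}(w\cdot z(x_i)),\qquad A(w)=\sum_ic_i\psi_i(w)J_i,\qquad Y(w)=A(w)^\top w.$$
We evaluate these at $w=w_j$. Since $|Y|^2=w\cdot AY$, identity (9) gives
$$\mathbb E_j|Y|^2=\sum_{i,i'}c_ic_{i'}\,\mathbb E_j\Big[\psi_i\psi_{i'}\operatorname{tr}(J_iJ_{i'}^\top)+\nabla(\psi_i\psi_{i'})\cdot J_iJ_{i'}^\top w_j\Big]-\mathbb E_j[(A^\top s_j)\cdot Y].$$

The last term is at most $\frac12\mathbb E_j|Y|^2+C\kappa^2\mathbb E_j|s_j|^2$ in absolute value. The second term inside the brackets is a sum of two expressions $\varphi(w_j)\,u\cdot w_j$. In each, $u$ is known before $w_j$ is revealed, $|u|\le\sqrt2\kappa^2$, and $|\varphi|+|\nabla\varphi|\le C$. Another use of (9) bounds their conditional means by $C\kappa^2(1+\mathbb E_j|s_j|)$. It follows that
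$$\mathbb E_j|Y|^2\le2\,c^\top\Big(\mathbb E_j\mathcal G\big(\sigma^{(k)}(h_j)\big)\odot\Theta^{(l-1)}\Big)c+C\kappa^2\big(1+\mathbb E_j|s_j|^2\big).$$
The remainder is a tame multiple of $1/m\le\varepsilon|c|^2$. Averaging over $j$, we obtain
$$\begin{aligned}\overline T_k&\lesssim\overline\Sigma_k\odot\Theta^{(l-1)}\\&\lesssim\overline\Sigma_k\odot K^{(l-1)}&&(\because\text{induction and (6)})\\&\lesssim K^{(l)}&&(\because\text{Lemma 4.4}).\end{aligned}$$

Next, $|J_i^\top w_j|\le\kappa Q\sqrt m$, and the right side is tame. Lemma 4.3(i) therefore gives $T_k\lesssim\overline T_k$. Finally, (14) shows that $\Theta^{(l)}=T_1+\Sigma_1\odot K^{(l-1)}$, and Lemma 4.4 closes the induction. ∎

In the NTK, the gradients of different neurons are added before they are squared, and training can make them reinforce one another. We control this through a class of sums that is stable under integration by parts. A *readout* of layer $l$ is a function
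$$V(x)=m^{-1/2}\sum_j\omega_j\,\sigma^{(k)}\big(h_j(x)\big)\,\nabla_\theta h_j(x),\qquad k\in\{1,2\},$$
whose coefficients take one of two forms:

- each $\omega_j\in[-1,1]$ is a function of $a$ alone, in which case we set $\omega_j'=0$;
- $\omega_j=\sigma(h_j(\xi))$ for a fixed $\xi\in Z$, in which case we set $\omega_j'=\sigma'(h_j(\xi))$.

In both cases $\nabla_{w_j}\omega_j=\omega_j'z(\xi)$, with $\xi$ arbitrary in the first.

**Lemma 4.6.** *Every readout $V$ of layer $l$ satisfies $\mathcal G(V)\lesssim K^{(l)}$, with a tameness constant that does not depend on the readout.*

**Proof:** We again use induction on $l$. Write $\psi=\sigma^{(k)}$, so that $|\psi|\le1$, and set
$$M_j(x)=m^{-1/2}\omega_j\,\psi(h_j(x))\,J(x)^\top w_j.$$
By (14), $V=V_{\rm own}+\widetilde M+\overline M$, where
$$V_{\rm own}=m^{-1/2}\sum_j\omega_j\psi(h_j)[z]_j,\qquad\widetilde M=\sum_j(M_j-\mathbb E_jM_j),\qquad\overline M=\sum_j\mathbb E_jM_j.$$
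It suffices to treat these three terms separately.

*The first term.* We have $\mathcal G(V_{\rm own})\preceq\Sigma_k\odot K^{(l-1)}\lesssim K^{(l)}$ by Lemma 4.4. When $l=1$, the other two terms vanish, so from now on we assume that $l\ge2$.

*The martingale term.* Identify $M_j$ with the matrix whose columns are the $M_j(x_i)$. In each column, the block belonging to a first-layer neuron lies in the span of the $z^{(0)}(x_i)$. All the columns thus lie in a fixed subspace of dimension at most $mn+Lm(m+1)$. In the notation of Lemma 4.3(ii), Lemma 4.5 gives
$$S\preceq T_k+\overline T_k\lesssim K^{(l)}.$$

To bound $S'$, take a unit vector $v$ and put $u_i=J(x_i)v$. Then $|u_i|\le\kappa$, with $\kappa$ as in the previous proof. From (9),
$$\mathbb E_j(w_j\cdot u_i)^2=|u_i|^2-\mathbb E_j[(w_j\cdot u_i)(s_j\cdot u_i)],$$
whence $\mathbb E_j(w_j\cdot u_i)^2\le\kappa^2(2+\mathbb E_j|s_j|^2)$. We also have $\sum_j(w_j\cdot u_i)^2\le mQ^2\kappa^2$. Consequently,
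$$v^\top S'v\le\frac1m\sum_{i,j}\Big((w_j\cdot u_i)^2+\mathbb E_j(w_j\cdot u_i)^2\Big)\le n\kappa^2\Big(Q^2+2+\max_j\mathbb E_j|s_j|^2\Big).$$
Since $m\kappa^2$ is tame, so is $\|S'\|/\varepsilon$. Lemma 4.3(ii) now gives $\mathcal G(\widetilde M)\lesssim K^{(l)}$.

*The predictable term.* Define
$$V_\xi(x)=\sqrt m\,J(x)^\top z(\xi),\qquad V_\circ(x)=\sqrt m\,J(x)^\top z(x).$$
Both are readouts of layer $l-1$. The first has $k=1$ and coefficients $\sigma(h^{(l-1)}_j(\xi))$. The second has $k=2$ and coefficients $-1/2$, because of the identity
$$\sigma\sigma'=-\tfrac12\sigma''. \tag{15}$$
Applying (9) to $\omega_j\psi(h_j(x))$ and inserting (8), we find
$$\overline M(x)=\frac1m\sum_j\mathbb E_j\Big[\omega_j\psi'(h_j(x))V_\circ(x)+\omega_j'\psi(h_j(x))V_\xi(x)-\sum_t\pi_t\,\omega_j\gamma_{jt}\,\psi(h_j(x))V_{\xi_t}(x)\Big].$$

The first two terms have the form
$$P(x)=\frac1m\sum_j\mathbb E_j\big[\alpha_j\,\sigma^{(k')}(h_j(x))\big]\,V'(x),$$
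where the $\alpha_j$ are tame, $k'\in\{1,2,3\}$, and $V'$ is a readout of layer $l-1$. The third term is a convex combination of such functions. The readout $V'$ is known before layer $l$ is revealed, so the Cauchy–Schwarz inequality gives
$$\mathcal G(P)\preceq\Big(\frac1m\sum_j\mathbb E_j\alpha_j^2\Big)\,\overline\Sigma_{k'}\odot\mathcal G(V').$$
By induction, (6) and Lemma 4.4,
$$\mathcal G(P)\lesssim\overline\Sigma_{k'}\odot K^{(l-1)}\lesssim K^{(l)}.$$
Finally, $\mathcal G(\sum_t\pi_tP_t)\preceq\sum_t\pi_t\mathcal G(P_t)$, and convex combinations of tame factors are tame. Hence $\mathcal G(\overline M)\lesssim K^{(l)}$, with no dependence on $N$. ∎

We can now prove the main result.

**Theorem 4.1.** *For every depth $L$, there is a constant $C$ with the following property. Consider the Tanh network (1), of any width $m$ and input dimension $d$. Let $\theta\sim\mu_\beta$, for any $\beta\ge0$, any training inputs in $Z$, and any losses satisfying (2). Fix $x_1,\dots,x_n\in Z$ and $\delta\in(0,1)$. Then, with probability at least $1-\delta$,*
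$$H_{\rm CK}\preceq H_{\rm NTK}\preceq\Lambda\Big(H_{\rm CK}+\frac nmI\Big),\qquad \Lambda=\Big((1+\beta)\log\frac{8mn}{\delta}\Big)^C. \tag{16}$$

**Proof:** The variable $\alpha=1+\max_{j\le m}|a_j|$ is tame by Lemma 4.1. Let $V$ be the readout of layer $L$ with $k=1$ and $\omega_j=a_j/\alpha$. Then
$$H_{\rm NTK}=H_{\rm CK}+\alpha^2\,\mathcal G(V)\lesssim H_{\rm CK}\qquad(\because\text{Lemma 4.6}).$$
Taking $q=\log(8mn/\delta)$ in (5) yields (16). ∎

## 5 Regression with the learned kernels

Throughout this section, we keep the assumptions of Theorem 4.1. The targets need not be related to the task on which the network was trained.

### 5.1 Approximation properties

We first show that the last layer can imitate every predictor of the linearized network at once.

**Theorem 5.1.** *Fix a probability measure $\nu$ on $Z$, and let $\Lambda_0=((1+\beta)\log(8m/\delta))^C$. With probability at least $1-\delta$, for every parameter vector $v$ there is a $u\in\mathbb R^{m+1}$ such that*
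$$|u|^2+m\,\|v\cdot\Phi_{\rm NTK}-u\cdot\Phi_{\rm CK}\|_{L^2(\nu)}^2\le\Lambda_0|v|^2. \tag{17}$$

**Proof:** Draw $n=\lceil3m^2/\delta\rceil$ independent points from $\nu$, independently of $\theta$. Apply Theorem 4.1 to them with $\delta/3$. Let $\Xi_{\rm ker}$ be the matrix with rows $\Phi_{\rm ker}(x_i)$, and put $A=(\Xi_{\rm CK}\ \ \sqrt\varepsilon I)$. Then (16) reads $\Xi_{\rm NTK}\Xi_{\rm NTK}^\top\preceq\Lambda AA^\top$. The minimum-norm solution of
$$\Xi_{\rm CK}u+\sqrt\varepsilon\,b=\Xi_{\rm NTK}v$$
therefore has $|u|^2+|b|^2\le\Lambda|v|^2$. Extend $u$ by zeros to a parameter vector. The mean square of $(v-u)\cdot\Phi_{\rm NTK}$ over the sample is then $|b|^2/m$.

By (7), $R=\sup_Z|\Phi_{\rm NTK}|$ is tame. Given $\theta$, the empirical second moment matrix of $\Phi_{\rm NTK}$ has expected squared Frobenius error at most $R^4/n$. With probability at least $1-\delta/3$, its error is thus at most $R^2/m$. On both events, the left side of (17) is at most
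$$|u|^2+|b|^2+R^2|v-u|^2\le\Lambda(1+4R^2)|v|^2.$$
It remains to bound $R$ by (5), with failure probability $\delta/3$, and to note that $\log n\le C\log(8m/\delta)$. The conclusion does not involve the auxiliary sample. ∎

One may take $\nu$ to be an equal mixture of the training and test distributions. A single last-layer predictor then matches a given NTK machine on both, to within $|v|\sqrt{2\Lambda_0/m}$ in $L^2$. The next two results concern predictors that are computed without the NTK.

### 5.2 Function regression

Let $y\in\mathbb R^n$ be any target values at $x_1,\dots,x_n$. Let $f_{{\rm ker},i}=u\cdot\Phi_{\rm ker}$ be the ridge regressor that minimizes
$$\sum_{i'<i}\big(y_{i'}-u\cdot\Phi_{\rm ker}(x_{i'})\big)^2+\rho|u|^2,$$
and define
$$\mathcal E_{\rm ker}=\frac1n\sum_{i=1}^n\big(y_i-f_{{\rm ker},i}(x_i)\big)^2.$$
If the pairs $(x_i,y_i)$ are fresh independent samples from one distribution, the mean of $\mathcal E_{\rm ker}$ is the test error averaged over the sample sizes $0,\dots,n-1$.

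**Theorem 5.2.** *On the event (16), for every $y\in\mathbb R^n$ and every $\rho\ge\max(1,n/m)$,*
$$(6\Lambda)^{-1}\,\mathcal E_{\rm NTK}\le\mathcal E_{\rm CK}\le6\Lambda\,\mathcal E_{\rm NTK}.$$

**Proof:** We use the ridge regression identity of [15]. Factor $H_{\rm ker}+\rho I=ADA^\top$, with $A$ unit lower triangular and $D$ diagonal. The entries of $A^{-1}y$ are the errors $y_i-f_{{\rm ker},i}(x_i)$, and $\rho\le D_{ii}\le\rho+(H_{\rm ker})_{ii}$. Setting $F_{\rm ker}=\frac\rho n\,y^\top(H_{\rm ker}+\rho I)^{-1}y$, we get
$$F_{\rm ker}\le\mathcal E_{\rm ker}\le\Big(1+\rho^{-1}\max_i(H_{\rm ker})_{ii}\Big)F_{\rm ker}.$$
The factor in parentheses is at most $3$ for the CK. By (16), it is at most $1+3\Lambda$ for the NTK. Inequality (16) also gives
$$H_{\rm CK}+\rho I\preceq H_{\rm NTK}+\rho I\preceq2\Lambda(H_{\rm CK}+\rho I).$$
Inverting shows that $F_{\rm NTK}\le F_{\rm CK}\le2\Lambda F_{\rm NTK}$, and both bounds follow. ∎

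### 5.3 Logistic regression

Let $(x,\chi)\in Z\times\{0,1\}$ follow a fixed distribution with input marginal $\nu$. The test cross-entropy of a predictor $\psi$ is
$$\mathcal L(\psi)=\mathbb E\ln\big[1+\exp\big((1-2\chi)\psi(x)\big)\big].$$
Given $B>0$ and $n$ fresh independent samples, let $\widehat u$ minimize the sample cross-entropy of $u\cdot\Phi_{\rm CK}$ subject to $|u|\le B\sqrt{\Lambda_0}$.

**Theorem 5.3.** *On the event of Theorem 5.1, the expectation over the fresh samples satisfies*
$$\mathbb E\,\mathcal L(\widehat u\cdot\Phi_{\rm CK})\le\min_{|v|\le B}\mathcal L(v\cdot\Phi_{\rm NTK})+B\sqrt{\Lambda_0}\Big(\frac1{\sqrt m}+\frac3{\sqrt n}\Big).$$

**Proof:** The loss is $1$-Lipschitz in $\psi(x)$. By (17), some feasible $u$ has test loss at most the displayed minimum plus $B\sqrt{\Lambda_0/m}$. For a $1$-Lipschitz loss, empirical minimization over $|u|\le B'$ with features of norm at most $R$ has expected excess loss at most $2B'R/\sqrt n$ [16, Chapter 26]. Take $B'=B\sqrt{\Lambda_0}$ and $R=\sqrt2$. ∎

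## 6 Illustrative examples

Our first example shows that Theorem 4.1 can have a polylogarithmic factor even when training changes the kernels almost as much as (4) can register.

**Proposition 6.1.** *Fix $L$. For all large $m$, there is a squared-loss training problem on $n\le\log m+3$ points of $[-1,1]$, with $\beta\le(\log m)^C$, and a vector $c\ne0$ with the following property. If $\theta\sim\mu_\beta$ and $\theta_0\sim\mu_0$, then, with probability tending to one, the kernel matrices on these points satisfy*
$$c^\top H_{\rm CK}(\theta)\,c\ \ge\ \frac{m}{(\log m)^C}\;c^\top\Big(H_{\rm NTK}(\theta_0)+\frac nmI\Big)c.$$

The proof is given in Appendix B. The next two examples show that neither the additive term nor the restriction on the activation can be discarded.

**Proposition 6.2.** *Let $L=1$ and $\beta=0$. Each of the following holds with probability tending to one as $m\to\infty$.*

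*(i) Let the $x_i$ be the standard basis of $\mathbb R^n$, with $n=d=m+2$. If $H_{\rm NTK}\preceq\Lambda(H_{\rm CK}+\eta I)$, then $\Lambda\eta$ is at least a positive absolute constant.*

*(ii) Replace Tanh by ReLU, and take the three points $0,\pm m^{-1/3}$ in $[-1,1]$. Then (4) requires $\Lambda\ge m^{2/3}/\log m$.*

**Proof:** In (i), the first-layer weights other than the biases contribute a diagonal matrix to $H_{\rm NTK}$, with entries $m^{-1}\sum_ja_j^2\sigma'(h_j(x_i))^2$. The summands are independent and have a fixed law. After truncating them at one, Hoeffding's inequality shows that all $n$ entries exceed an absolute constant, with probability tending to one. Since $H_{\rm CK}$ has rank at most $n-1$, testing on its null space proves the claim.

In (ii), put $\eta=m^{-1/3}$ and use $c=(1,-2,1)$ on the points $(-\eta,0,\eta)$. Write $h_j(x)=u_jx+b_j$. The second difference of $\sigma(h_j)$ is at most $\eta|u_j|$, and it vanishes unless $|b_j|<\eta|u_j|$. Hence $\mathbb E\,c^\top(H_{\rm CK}+\varepsilon I)c\le C/m$. On the other hand, the bias derivatives give
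$$c^\top H_{\rm NTK}\,c\ge\frac1m\sum_ja_j^2\,\mathbf 1\{|b_j|<\eta|u_j|\}.$$
The right side has mean of order $\eta$ and variance $O(\eta/m)$. The inequalities of Markov and Chebyshev complete the proof. ∎

## 7 Discussion

For Tanh networks at Langevin equilibrium, Theorem 4.1 confirms the explanation proposed in [2]. Up to the factor $\Lambda$ and the resolution $n/m$, the last hidden layer retains the tangent features of the whole network. The mechanism is that noise keeps the law of each neuron spread out, wherever training has moved it. Combinations of neurons can then imitate derivatives with respect to their incoming weights. Those derivatives carry the features of the preceding layer, so the effect propagates through the depth of the network.

The regularity of the activation enters at two points. Analyticity limits the loss in Lemma 4.2 to a logarithm. Identity (15) absorbs the term $V_\circ$, which is an analogue of the Onsager term in mean-field theory. For deep networks with other smooth activations, a substitute for (15) would be needed.

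Several questions remain open. We have not optimized the exponent $C$, which grows with the depth in our proof. The additive term, although necessary in general, prevents us from treating the unregularized, high-precision fits in [2]. Finally, the argument uses the explicit density (3), so it does not cover partially trained networks or optimizers such as ADAM.

## References

[1] A. Jacot, F. Gabriel, and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.

[2] S. Qadeer, A. Engel, A. Howard, A. Tsou, M. Vargas, P. Stinis, and T. Chiang. Efficient kernel surrogates for neural network-based regression. arXiv:2310.18612, 2023.

[3] A. Bietti and F. Bach. Deep equals shallow for ReLU networks in kernel regimes. *ICLR*, 2021.

[4] D. Holzmüller and M. D. Schölpple. Beyond ReLU: How activations affect neural kernels and random wide networks. *AISTATS*, 2026. arXiv:2506.22429.

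[5] Z. Fan and Z. Wang. Spectra of the conjugate kernel and neural tangent kernel for linear-width neural networks. *NeurIPS*, 2020.

[6] B. Ghorbani, S. Mei, T. Misiakiewicz, and A. Montanari. Linearized two-layers neural networks in high dimension. *Annals of Statistics*, 49, 2021.

[7] J. Wilson, C. van der Heide, L. Hodgkinson, and F. Roosta. Is the last layer sufficient for uncertainty quantification? *ICML*, 2026. arXiv:2605.30741.

[8] S. Calvo-Ordoñez, J. Plenk, R. Bergna, Á. Cartea, Y. Gal, J. M. Hernández-Lobato, and K. Ciosek. Richer Bayesian last layers with subsampled NTK features. arXiv:2602.01279, 2026.

[9] C. Lauditi, B. Bordelon, and C. Pehlevan. Adaptive kernel predictors from feature-learning infinite limits of neural networks. *ICML*, 2025. arXiv:2502.07998.

[10] K. Papagiannouli, D. Trevisan, and G. P. Zitto. Beyond NNGP: Large deviations and feature learning in Bayesian neural networks. arXiv:2602.22925, 2026.

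[11] G. Yang and E. J. Hu. Tensor Programs IV: Feature learning in infinite-width neural networks. *ICML*, 2021.

[12] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

[13] B. Delyon. Exponential inequalities for sums of weakly dependent variables. *Electronic Journal of Probability*, 14, 2009.

[14] S. R. Howard, A. Ramdas, J. McAuliffe, and J. Sekhon. Time-uniform Chernoff bounds via nonnegative supermartingales. *Probability Surveys*, 17, 2020.

[15] F. Zhdanov and Y. Kalnishkan. An identity for kernel ridge regression. *Theoretical Computer Science*, 473, 2013.

[16] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

## A Bounding the trained weights

We prove Lemma 4.1 in two steps.

### A.1 Operator norms

By (2), $\ell_t(u)\le1+|u|+u^2/2$. Under $\mu_0$, we have $\mathbb Ef_{\rm NN}(x)^2\le2$, and so $\mathbb EU\le4\beta m$. Jensen's inequality and $U\ge0$ then give
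$$d\mu_\beta/d\mu_0\le e^{4\beta m}.$$
A standard Gaussian $m\times(m+1)$ matrix has expected norm at most $\sqrt m+\sqrt{m+1}$. Under $\mu_0$, the mean of $Q$ is therefore at most $1+3L$. As $Q$ is $\sqrt{L/m}$-Lipschitz in $\theta$, Gaussian concentration yields
$$\mu_\beta(Q>1+3L+t)\le\exp\big(4\beta m-mt^2/(2L)\big).$$
Taking $t^2=2L(4\beta+q)$ proves (5) for $Q$.

### A.2 Backpropagated signals

Suppose that $\zeta=b\cdot v(\theta)$, where $b$ is a block of $\theta$. Assume that $v$ is smooth, and that $v$ and its derivative grow polynomially. For an integer $q\ge1$, integration by parts in $b$ gives
$$\mathbb E\zeta^{2q}=(2q-1)\,\mathbb E\big[\zeta^{2q-2}\,v\cdot\nabla_b\zeta\big]+\mathbb E\big[\zeta^{2q-1}(\operatorname{div}_bv-v\cdot\nabla_bU)\big].$$
Suppose further that $|v\cdot\nabla_b\zeta|\le A^2$ and $|\operatorname{div}_bv-v\cdot\nabla_bU|\le A$ for a tame $A$. Hölder's inequality implies
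$$\|\zeta\|_{2q}^2\le2q\|A\|_{2q}^2+\|\zeta\|_{2q}\|A\|_{2q}.$$
Thus $\|\zeta\|_{2q}\le(1+\sqrt{2q})\|A\|_{2q}$, and $\zeta$ is tame.

For $\zeta_j^{(L)}=a_j$, take $b=a_j$ and $v=1$, and note that $|\partial_{a_j}U|\le2\beta Q$.

For $\zeta=\zeta_j^{(l)}(x)$ with $l<L$, let $b$ be the $j$th column of $W^{(l+1)}$, and let $v=g^{(l+1)}(x)/\sqrt m$. The backward recursion gives $|g^{(k)}|\le|\zeta^{(k)}|\le Q^L\sqrt m$ for every layer $k$ and every input. It follows that
$$|v|\le Q^L,\qquad|\nabla_bU|\le2\beta Q^{L+1}.$$
Set $B_k=\partial h^{(k)}/\partial h^{(l+1)}$, so that $\|B_k\|\le Q^L$. By the chain rule,
$$\frac{\partial v}{\partial b}=\frac{\sigma(h_j^{(l)})}{m}\,\mathsf H,\qquad \mathsf H=\sum_{k=l+1}^LB_k^\top\operatorname{diag}\Big(\sigma''(h^{(k)}_i)\,\zeta^{(k)}_i\Big)_{i\le m}B_k.$$
The Frobenius norm of $\mathsf H$ is at most $LQ^{3L}\sqrt m$, and $|b|\le Q\sqrt m$. Hence
$$|\operatorname{div}_bv|\le LQ^{3L},\qquad|\nabla_b\zeta|\le Q^L+LQ^{3L+1}.$$
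We may therefore take $A=C(1+\beta)Q^C$, which is tame. ∎

## B A problem with strong feature learning

We prove Proposition 6.1. Let $k$ be the least odd integer with $k\ge\log m$. Set
$$n=k+1,\qquad r_l=(\log m)^{-l},\qquad\eta=r_L/(2k).$$
For $0\le t\le k$, take
$$\xi_t=(t-k/2)\eta,\qquad y_t=\operatorname{sign}\xi_t,\qquad c_t=(-1)^t2^{-k}\binom kt.$$
Then $\eta/2\le|\xi_t|\le r_L/4$ and $\sum_t|c_t|=1$. The vector $c$ annihilates polynomials of degree less than $k$, while
$$|c\cdot y|=2^{1-k}\binom{k-1}{(k-1)/2}\ge\frac1k.$$
We use the training loss $\mathcal R=\frac1{2n}\sum_t(f_{\rm NN}(\xi_t)-y_t)^2$, and choose
$$\varrho=\frac1{8k^2n},\qquad A=\frac{10\log m}{\eta},\qquad\beta=\frac{2(LA^2+2)}{\varrho}.$$

### B.1 The trained kernel

Let $\theta^*$ have first-layer slopes $A$, non-bias weights $A/\sqrt m$ in the later hidden layers, output weights $1$, and zero biases. Then $|\theta^*|^2=(LA^2+1)m$.

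Draw the weights from $\mathcal N(\theta^*,I)$. Given the earlier layers, the noise in each pre-activation, and in $a\cdot z^{(L)}$, is Gaussian with variance at most $2$. With probability tending to one, all these noises are at most $4\sqrt{\log m}$ in absolute value at the training points. On this event, induction on the layer gives $y_th_j^{(l)}(\xi_t)\ge\log m$. Therefore $|f_{\rm NN}(\xi_t)-y_t|\le5\sqrt{(\log m)/m}$, and $\mathcal R\le\varrho/2$ for large $m$.

The density of $\mathcal N(\theta^*,I)$ with respect to $\mu_0$ has second moment $e^{|\theta^*|^2}$. The Cauchy–Schwarz inequality thus gives $\mu_0(\mathcal R\le\varrho/2)\ge\frac14e^{-|\theta^*|^2}$. From (3),
$$\mu_\beta(\mathcal R>\varrho)\le4\exp\big(|\theta^*|^2-\beta m\varrho/2\big)=4e^{-m}.$$
When $\mathcal R\le\varrho$, every residual is at most $1/(2k)$ in absolute value, and so
$$\frac1{4k^2}\le\Big(\sum_tc_tf_{\rm NN}(\xi_t)\Big)^2\le Q^2\,c^\top H_{\rm CK}(\theta)\,c.$$
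Since $Q$ is tame, $c^\top H_{\rm CK}(\theta)c\ge(\log m)^{-C}$ with probability tending to one.

### B.2 The untrained kernel

Now draw the weights from $\mu_0$. We claim that, with probability tending to one, each $z^{(l)}$ extends analytically to the complex disc $|x|\le r_l$, with norm at most $\sqrt2$ there. This is clear for $l=0$.

If the claim holds for $l-1$, the Taylor coefficients $p_i$ of $z^{(l-1)}$ are real and satisfy $|p_i|\le\sqrt2\,r_{l-1}^{-i}$. By a Gaussian tail bound, with conditional probability $1-O(m^{-3})$,
$$|w_j\cdot p_i|\le4i\sqrt{\log m}\;r_{l-1}^{-i}\qquad\text{for all }j\le m,\ i\ge1.$$
On the disc $|x|\le r_l$, we then have $|h_j(x)-h_j(0)|=O((\log m)^{-1/2})$. In particular $|\operatorname{Im}h_j|<\pi/4$ for large $m$, so $|\sigma(h_j)|\le1$. This proves the claim.

Expanding $z^{(L)}$ in its Taylor series and using the cancellation property of $c$, we find
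$$c^\top H_{\rm CK}(\theta_0)\,c\le\Big(\sqrt2\sum_{i\ge k}4^{-i}\Big)^2\le\frac1m.$$
Theorem 4.1, with $\beta=0$ and $\delta=1/m$, now gives $c^\top(H_{\rm NTK}(\theta_0)+\varepsilon I)c\le(\log m)^C/m$. Combining this with Section B.1 proves the proposition. ∎
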